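# Size Bounds for Linear Formulations of Cross-Nested Logit Assortment Optimization, with Tight Exponents for Equal Revenues or Disjoint Nests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear program must be to describe assortment optimization under the Cross-Nested Logit model with accuracy $\epsilon$. The discretization of Le and Mai uses about $\epsilon^{-1/2}$ segments per nest, and hence about $\epsilon^{-N/2}$ grid cells for $N$ nests. We show that no choice of continuous auxiliary variables beats this count. For fixed $N$, a fixed dissimilarity parameter in $(0,1)$ and any $\eta>0$, we construct equal-revenue instances with fewer than $\epsilon^{-\eta}$ products on which every linear program with additive error $\epsilon$ for all product costs has $\Omega(\epsilon^{-N/2+\eta})$ inequalities. With one extra singleton nest, the same bound holds for programs with relative error $\epsilon$ for all revenue vectors. No complexity assumption is needed. We also give a discretization that attains the exponent $N/2$ in the first setting when revenues are equal, and the optimal exponent $1/2$ in the second setting when nests are disjoint. For overlapping nests with unequal revenues, the exact exponent remains open.

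## 1. Introduction

A retailer choosing an assortment must account for substitution among the products on offer. The cross-nested logit (CNL) model describes substitution through overlapping groups of products, called nests. Its expected revenue is nonlinear, so a common approach is to approximate it by a linear model and pass that model to a solver.

Le and Mai (2023) do this by replacing the powers of each nest's total weight with piecewise linear functions. They obtain a mixed-integer linear program (MILP) and show that their procedure uses the fewest chords for a given error. A chord of relative length $h$ has relative error of order $h^2$. On a bounded range, each nest therefore receives about $\epsilon^{-1/2}$ segments, and $N$ nests define about $\epsilon^{-N/2}$ cells.

This optimality concerns chords only, and auxiliary variables can do much better than chords. A disc needs about $\epsilon^{-1/2}$ edges, but only $O(\log(1/\epsilon))$ inequalities in a higher dimension (Ben-Tal and Nemirovski 2001). One might hope for a similar saving under the CNL model, or at least for an accurate relaxation whose size adds over the nests. We show that neither is possible in general.

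### 1.1. Our Contributions

**A lower bound for all linear formulations.** We consider formulations that stay accurate as either the product costs or the revenues vary. On our instances, a formulation with $s$ inequalities and $t$ binary variables must satisfy
$$2^t(s+1)\ge\epsilon^{-N/2+\eta}.$$
Each product belongs to at most two nests, every one of the $N$ nest weights stays in $[1,2]$, and there are no side constraints. The version with varying revenues uses one additional singleton nest.

**A discretization with the matching exponent.** For $m$ products, fixed $N$ and equal revenues, we give a linear program of size $m^{O(N)}\epsilon^{-N/2}$ that has additive error $\epsilon$ for all product costs. For arbitrary revenues in $[0,1]$, its exponent is at most $N$. The construction is a dynamic program that selects a linearization point and then forgets it. Storing the point would double the exponent.

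**Disjoint nests and mixtures.** For any number of disjoint nests, one linear program of size $\mathrm{poly}(m,N)\,\epsilon^{-1/2}$ serves all revenue vectors, and the exponent $1/2$ is optimal. Overlap is therefore what makes the exponent grow with $N$. For a mixture of $T$ multinomial logit models with equal revenues and varying product costs, the optimal exponent is $T/2$.

### 1.2. Literature Review

Davis et al. (2014) show that no-purchase options inside the nests make the nested logit problem NP-hard. Le and Mai (2023) prove NP-hardness under the CNL model, and their journal version (2024) excludes constant-factor approximation in general. Pham and Mai (2026) give exact branch-and-cut methods. Désir et al. (2022) give approximation schemes based on dynamic programming for mixed and nested logit models. These works do not bound from below the size of an arbitrary formulation.

Compact programs in sales variables are known for the multinomial logit and Markov chain models (Gallego et al. 2015, Feldman and Topaloglu 2017). He et al. (2023) relate fractional and polynomial convex hulls by homogenization, a device we use in Section 3.3. Magnanti and Stratila (2012) and Veldt et al. (2021) bound the number of pieces in piecewise linear approximations. Pokutta and Van Vyve (2013) bound exact formulations of knapsack polytopes. We know of no earlier result that determines the accuracy exponent of arbitrary linear formulations for the models studied here.

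Our lower bound draws on three existing ideas:

- Formulations yield nonnegative factorizations (Yannakakis 1991, Braun et al. 2015).
- Pattern matrices have large nonnegative rank (Chan et al. 2016, Lee et al. 2015). Lemma 3 is a variant of the lopsided disjointness bound in Section 7 of the latter paper, and we prove it directly.
- The spheres of Behrend (1946) encode many equalities in one short integer, as in the subset-sum reduction of Abboud et al. (2019).

Our upper bound combines the linear program of a Markov decision process (Manne 1960) with quadratic envelopes in the spirit of Lasry and Lions (1986).

### 1.3. Organization

Section 2 defines the model and its formulations. Section 3 gives the upper bounds, and Section 4 the lower bounds. Section 5 treats mixtures, and Section 6 concludes. Three lemmas are proved in the appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$ and let $\mathbf 1$ be the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The nonnegative rank $\operatorname{rk}_+Q$ is the least number of nonnegative rank-one matrices that sum to $Q$.

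## 2. Linear Formulations under the CNL Model

There are $m$ products and $N$ nests. Product $i$ has revenue $r_i\ge0$ and weight $a_{in}\ge 0$ in nest $n$. In the notation of Le and Mai, $a_{in}=\alpha_{in}v_i$, and any nonnegative weights can be written in this form. Nest $n$ has a dissimilarity parameter $\sigma_n\in(0,1]$ and a no-purchase weight $v_{0n}\ge0$. At least one $v_{0n}$ is positive.

For an assortment $x\in\{0,1\}^m$, let
$$W_n=v_{0n}+\sum_i a_{in}x_i,\qquad R_n=\sum_i r_ia_{in}x_i,$$
$$V(x)=\sum_nR_nW_n^{\sigma_n-1},\qquad D(x)=\sum_nW_n^{\sigma_n}.$$
Nests with $W_n=0$ are omitted from the sums. The purchase probabilities and the expected revenue are
$$P_i(x)=\frac{x_i\sum_na_{in}W_n^{\sigma_n-1}}{D(x)},\qquad F(x)=r\cdot P(x)=\frac{V(x)}{D(x)}.$$

A *formulation of size $s$ with $t$ binary variables* is a set $Z$ defined by $s$ linear inequalities, any number of linear equations, and binary restrictions on $t$ variables. The coefficients may be arbitrary real numbers. We call $Z$ *linear* if $t=0$. Throughout, $0<\epsilon\le1$.

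**Definition 1.** Fix revenues in $[0,1]$. A formulation with affine outputs $x(z)\in\mathbb R^m$ and $\varphi(z)\in\mathbb R$ is *$\epsilon$-sharp* if, for all $c\in\mathbb R^m$,
$$0\le\sup_{z\in Z}\{\varphi(z)-c\cdot x(z)\}-\max_{x\in\{0,1\}^m}\{F(x)-c\cdot x\}\le\epsilon .$$

The vector $c$ may represent fixed product costs or the dual prices of business constraints. For a linear formulation, the definition says that it describes the concave envelope of $F$ to within $\epsilon$.

**Definition 2.** A formulation with affine output $p(z)\in\mathbb R^m$ is an *$\epsilon$-accurate sales formulation* if, for all $r\ge0$,
$$\max_x r\cdot P(x)\le\sup_{z\in Z}r\cdot p(z)\le(1+\epsilon)\max_xr\cdot P(x).$$

Revenues enter the MILP of Le and Mai only through its objective, and they do so linearly. By their Theorem 2, its unconstrained version is a sales formulation of accuracy $2\epsilon/(1-\epsilon)$.

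## 3. Discretization and Upper Bounds

### 3.1. Discretization Procedure

We first treat a general smooth function of $d$ linear forms. A *face* is a subset of $\{0,1\}^m$ obtained by fixing some coordinates.

**Lemma 1.** *Let $\mathcal X$ be a face, and let $w(x)=w_0+\sum_ix_iw_i$ with $w_0,\dots,w_m\in[0,1]^d$. Let $g$ be twice continuously differentiable near $\Omega=\operatorname{conv}w(\mathcal X)$, with $\|\nabla g\|\le H$ and $\|\nabla^2g\|\le H$ on $\Omega$, where $H\ge1$. There is a bounded linear formulation $Z$ of size $O_{d,H}(m^{1+3d/2}\epsilon^{-d/2})$, with linear outputs $x(z)$ and $\varphi(z)$, such that:*

*(i) for every $x\in\mathcal X$, some $z\in Z$ has $x(z)=x$ and $\varphi(z)\ge g(w(x))-\epsilon$;*

*(ii) for every $z\in Z$, some random $X\in\mathcal X$ has $\mathbb EX=x(z)$ and $\varphi(z)\le\mathbb E\,g(w(X))+\epsilon$.*

*Proof.* Set $\delta^2=\epsilon/(2(m+1)Hd)$. Let $\operatorname{rd}(\cdot)$ round each coordinate at random, without bias, to an adjacent multiple of $\delta$. From each grid cell that meets $\Omega$, select one point of $\Omega$ and call it an *anchor*. Consider the following decision process.

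- *Step 1.* Choose an anchor $\mu$ and collect $g(\mu)+\|\nabla g(\mu)\|^2/(4H)$. Move to the state $\zeta_0=\operatorname{rd}\big(w_0-\mu-\nabla g(\mu)/(2H)\big)$.
- *Step 2.* For $i=1,\dots,m$, choose a value $X_i$ allowed by $\mathcal X$ and move to $\zeta_i=\operatorname{rd}(\zeta_{i-1}+X_iw_i)$.
- *Step 3.* Pay $H\|\zeta_m\|^2$.

The state does not record $\mu$. Its coordinates are $O(m)$ in absolute value, so each stage has $O(m/\delta)^d$ states. The same bound holds for the number of anchors.

Let $z$ list the probabilities of the anchors and of the stage–state–decision triples. Let $Z$ be defined by nonnegativity, total anchor probability one, and flow conservation. This formulation has the stated size. Every policy gives a point of $Z$. Conversely, every point of $Z$ is realized by the policy that takes each decision with probability proportional to its flow. Define $x(z)=\mathbb EX$, and let $\varphi(z)$ be the expected net reward. Both are linear in $z$.

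Let $M$ be the sum of the rounding errors, and let $e=w(X)-\mu$. Then $\zeta_m=e+M-\nabla g(\mu)/(2H)$, so the net reward is
$$g(\mu)+\nabla g(\mu)\cdot(e+M)-H\|e+M\|^2 .$$
Under any policy, each rounding error has mean zero given the past, which includes $\mu$. Hence $\mathbb E[\nabla g(\mu)\cdot M]=0$ and $\mathbb E\|M\|^2\le(m+1)d\delta^2/4$. It follows that
$$\varphi(z)=\mathbb E\big[g(\mu)+\nabla g(\mu)\cdot e-H\|e+M\|^2\big].\tag{1}$$
Taylor's theorem gives
$$|g(w(X))-g(\mu)-\nabla g(\mu)\cdot e|\le\tfrac H2\|e\|^2\le H\|e+M\|^2+H\|M\|^2.\tag{2}$$
Combining (1) and (2) yields $\varphi(z)\le\mathbb Eg(w(X))+H\,\mathbb E\|M\|^2$, which proves (ii).

For (i), choose the anchor in the cell of $w(x)$ and take $X=x$. Then $e$ is deterministic and $\|e\|^2\le d\delta^2$. By (1) and the first inequality in (2),
$$\varphi(z)\ge g(w(x))-\tfrac32Hd\delta^2-H\,\mathbb E\|M\|^2\ge g(w(x))-\epsilon.\qquad\square$$

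### 3.2. Sharp Formulations

**Theorem 1.** *Fix $N$ and revenues in $[0,1]$. Let $d$ be $N$ plus the number of nests that contain products with different revenues. There is an $\epsilon$-sharp linear formulation of size $O_N(m^{4N+1}\epsilon^{-d/2})$. In particular, the exponent is $N/2$ for equal revenues and never exceeds $N$.*

*Proof.* Classify assortments by the heaviest offered product in each nest, breaking ties by index and allowing the value "none". This partitions the cube into at most $(m+1)^N$ faces.

On one face, let $A_n$ be the larger of $v_{0n}$ and the weight of that product (zero if there is none). Drop the nests with $A_n=0$ and the weights of the products fixed to zero. Put $\omega_n=W_n/A_n$ and $\rho_n=R_n/A_n$. These forms have coefficients in $[0,1]$, and they satisfy $\omega_n\ge1$ and $0\le\rho_n\le\omega_n$.

If nest $n$ has a common revenue, then $\rho_n$ is an affine function of $\omega_n$ with slope in $[0,1]$. Thus $F$ is a function $g=V/D$ of at most $d$ forms, where $V$ and $D$ are the sums of
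$$V_n=A_n^{\sigma_n}\rho_n\omega_n^{\sigma_n-1}\qquad\text{and}\qquad D_n=A_n^{\sigma_n}\omega_n^{\sigma_n}.$$

Differentiating along any unit direction gives $|V_n'|\le2D_n$, $|V_n''|\le4D_n$ and $|D_n'|,|D_n''|\le D_n$. Since $0\le g\le1$,
$$|g'|=\frac{|V'-gD'|}{D}\le3,\qquad |g''|=\frac{|V''-2g'D'-gD''|}{D}\le11 .$$

Apply Lemma 1 on every face with $H=11$ and accuracy $\epsilon/2$. Take the convex hull of the resulting formulations, which amounts to choosing a face along with the anchor in Step 1. The sizes add. By (i) and (ii), the outputs $x(z)$ and $\varphi(z)+\epsilon/2$ satisfy Definition 1. $\square$

When $x(z)$ is binary, the random assortment in (ii) is deterministic. Adding integrality of $x(z)$ and any linear business constraints therefore gives an MILP for the constrained problem with additive error $\epsilon$.

### 3.3. Sales Formulations for Disjoint Nests

**Theorem 2.** *If each product belongs to one nest, there is an $\epsilon$-accurate linear sales formulation of size $O((m+N)m^{5/2}\epsilon^{-1/2})$.*

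*Proof.* Split the assortments of each nest separately by heaviest offered product. This gives at most $m+N$ faces in total. For a face $f$ of nest $n$, define the scale $A_f$ as above.

Suppose $A_f>0$, and put $h(x)=(W_n/A_f)^{1-\sigma_n}\ge1$. Apply Lemma 1 to $\omega^{1-\sigma_n}$ and to its negative, with $d=H=1$ and accuracy $\xi=\epsilon/6$. Call the two formulations $Z^+$ and $Z^-$. Let $Y_f$ be the set of pairs $(x,\hat h)$ for which some $z^\pm\in Z^\pm$ satisfy
$$x(z^+)=x(z^-)=x,\qquad-\varphi^-(z^-)-\xi\le\hat h\le\varphi^+(z^+)+\xi .$$

By (i), $Y_f$ contains $(x,h(x))$ for every $x\in f$. By (ii), each $(x,\hat h)\in Y_f$ satisfies
$$\mathbb Eh(X^-)-2\xi\le\hat h\le\mathbb Eh(X^+)+2\xi$$
for two random assortments $X^\pm\in f$ with mean $x$. Some mixture $X_f$ of the two then has $|\hat h-\mathbb Eh(X_f)|\le2\xi$. Since $h\ge1$, we can write
$$\mathbb EX_f=x,\qquad\hat h=\gamma_f\,\mathbb Eh(X_f),\qquad|\gamma_f-1|\le2\xi.\tag{3}$$

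The formulation has a variable $\lambda\ge0$. For each face with $A_f>0$, it has variables
$$(\theta_f,y_f,\tau_f)=\theta_f\,(1,x,\hat h),\qquad\theta_f\ge0,\quad(x,\hat h)\in Y_f.$$
This condition becomes linear when we homogenize the bounded system that defines $Y_f$. A face with $A_f=0$ consists of the empty assortment. It has only a variable $\tau_f\ge0$ and appears only in the first equation below. With $n$ denoting the nest of $i$ or of $f$, we impose
$$\sum_{f\text{ of nest }n}\tau_f=\lambda\quad(n\in[N]),\qquad p_i=\sum_{f\text{ of nest }n}A_f^{\sigma_n-1}a_{in}y_{fi}\quad(i\in[m]),$$
$$\sum_ip_i+\sum_fA_f^{\sigma_n-1}v_{0n}\theta_f=1 .$$

An assortment $x$ gives a feasible point with $p=P(x)$. To see this, take $\lambda=1/D(x)$. On the faces containing $x$, set $\tau_f=\lambda$, $\theta_f=\lambda/h(x)$ and $y_f=\theta_fx$, and set all other variables to zero.

Conversely, take any feasible point. Then $\lambda>0$, since otherwise every $\theta_f$ vanishes and the last equation fails. In each nest, assign to $x\in f$ the probability
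$$\gamma_f\,\theta_f\,h(x)\Pr[X_f=x]/\lambda ,$$
and assign $\tau_f/\lambda$ to a face with $A_f=0$. By (3), these probabilities sum to one. Draw the nests independently to obtain an assortment $X$. Because $h(x)W_n^{\sigma_n-1}=A_f^{\sigma_n-1}$ on $f$,
$$\lambda\,\mathbb EV(X)\ge(1-2\xi)\,r\cdot p,\qquad\lambda\,\mathbb ED(X)\le1+2\xi .$$
Since $V\le(\max F)\,D$ pointwise, we conclude that
$$r\cdot p\le\frac{1+2\xi}{1-2\xi}\max F\le(1+\epsilon)\max F.\qquad\square$$

## 4. Lower Bounds and Optimality

**Theorem 3.** *Fix $N\ge1$, $\sigma\in(0,1)$ and $\eta>0$. For every sufficiently small $\epsilon$, there is a CNL model with $N$ nests and fewer than $\epsilon^{-\eta}$ products with the following properties. Every nest has $\sigma_n=\sigma$, $v_{0n}=1$ and $1\le W_n\le2$, and every product lies in at most two nests. Moreover:*

*(a) If all revenues equal one, every $\epsilon$-sharp formulation of size $s$ with $t$ binary variables satisfies $2^t(s+1)\ge\epsilon^{-N/2+\eta}$.*

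*(b) After one product is added in a nest of its own, every $\epsilon$-accurate sales formulation satisfies the same bound.*

The proof uses the curvature of the revenue to enforce one subset-sum equation per nest. The use of curvature to enforce such an equation already appears in the NP-hardness proofs of Davis et al. (2014) and Le and Mai (2023). At accuracy $\epsilon$, each equation can involve integers of size about $\epsilon^{-1/2}$. We use almost all of this range to encode a matrix whose nonnegative rank is nearly its number of rows.

### 4.1. Factorization and Encoding

The three lemmas of this subsection are proved in Appendix A.

**Lemma 2.** *Let $Z$ have size $s$, $t$ binary variables and an affine output $\pi(z)\in\mathbb R^K$. Let finitely many points $p^u$ satisfy*
$$\max_ur\cdot p^u\le\sup_Zr\cdot\pi<\infty$$
*for every strictly positive $r$. If $r^y\ge0$ and $r^y\cdot\pi\le\gamma_y$ on $Z$ for each index $y$, then the matrix $(\gamma_y-r^y\cdot p^u)_{u,y}$ has nonnegative rank at most $2^t(s+1)+K$.*

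Let $\mathcal A$ be a set of size $q\ge2$. For $u\in\mathcal A^k$ and a tuple $y$ of functions $y_1,\dots,y_k:\mathcal A\to\{0,1\}$, define
$$Q(u,y)=\Big(\sum_{j\in[k]}y_j(u_j)-1\Big)^2 .$$
We write $Q+\xi$ for the matrix with $\xi$ added to every entry.

**Lemma 3.** *If $k\ge2$ and $0\le\xi\le1/(2k)$, then $\operatorname{rk}_+(Q+\xi)=\Omega_k\big((q/\ln q)^k\big)$.*

**Lemma 4.** *Fix $N$ and $\ell\ge5$, and let $k=N\ell$. For every large integer $B$, there are a set $\mathcal A$ with $B^{\ell-2}/\ell\le q\le B^\ell$, a number of products $m=O(B^{2\ell})$, and integers $0\le b_{in}\le b_n^*=O(B^{\ell^2})$ with $b_n^*\ge1$, such that:*

*(i) each product has $b_{in}>0$ for one or two nests;*

*(ii) the binary solutions of $\sum_ib_{in}x_i=b_n^*$, $n\in[N]$, form a family $\{x^u:u\in\mathcal A^k\}$;*

*(iii) for each $y$ there is $c^y\in[0,2]^m$ with $c^y\cdot x^u=Q(u,y)+k-1$ for all $u$.*

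*The implied constants depend only on $N$ and $\ell$.*

### 4.2. Proof of Theorem 3

Take the data of Lemma 4 and set $a_{in}=b_{in}/(mb_n^*)$, $v_{0n}=1$ and $\sigma_n=\sigma$. Then $W(x)\in[1,2]^N$. Define
$$\tau=1+\frac1m,\qquad\Delta=\frac1{m\max_nb_n^*},\qquad\kappa=\frac{\sigma(1-\sigma)}{16N},\qquad\delta=\frac{\kappa\Delta^2}{k}.$$
By integrality of the $b_{in}$,
$$W(x^u)=\tau\mathbf 1,\qquad\kappa\|W(x)-\tau\mathbf 1\|^2\ge k\delta\quad\text{for every }x\notin\{x^u\}.\tag{4}$$

*Part (a).* With unit revenues, $F=g(W)=1-E/D$, where $E=\sum_nW_n^{\sigma-1}$. The function $E$ is a sum of log-convex functions, so it is log-convex. On $[1,2]^N$ we have $E/D\ge1/2$, and
$$\nabla^2(-\ln D)\succeq-\frac{\nabla^2D}{D}\succeq\frac{\sigma(1-\sigma)}{4N}I .$$
Hence
$$-\nabla^2g\succeq(E/D)\,\nabla^2\ln(E/D)\succeq2\kappa I.$$
The function $g$ is also increasing in each coordinate.

Let $G=\nabla g(\tau\mathbf 1)$ and $\Gamma=g(\tau\mathbf 1)-(\tau-1)\,G\cdot\mathbf 1$. For each $y$, use the nonnegative costs
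$$\tilde c^{\,y}_i=\sum_nG_na_{in}+\delta c_i^y .$$
Strong concavity gives
$$F(x)-\tilde c^{\,y}\cdot x\le\Gamma-\kappa\|W(x)-\tau\mathbf 1\|^2-\delta\,c^y\cdot x,$$
with equality at every $x^u$. By (4) and Lemma 4(iii), the left side equals $\Gamma-\delta(k-1)-\delta Q(u,y)$ at $x^u$ and is at most $\Gamma-k\delta$ elsewhere.

Every $\epsilon$-sharp formulation therefore satisfies
$$\varphi(z)-\tilde c^{\,y}\cdot x(z)\le\Gamma-\delta(k-1)+\epsilon .$$
The slack of this inequality at $x^u$ is $\delta Q(u,y)+\epsilon$. Apply Lemma 2 with $\pi=(\varphi,-x)$ and $p^u=(F(x^u),-x^u)$, and then apply Lemma 3. Whenever $\epsilon\le\delta/(2k)$, we obtain
$$2^t(s+1)+m+1=\Omega_k\big((q/\ln q)^k\big).\tag{5}$$

*Part (b).* Add product $0$ with weight one, alone in a nest with dissimilarity one and no-purchase weight zero. It contributes $x_0$ to $D$ and $r_0x_0$ to $V$. Put
$$\lambda=1+\frac{1-\sigma}{\sigma\tau},\qquad\psi(W)=(\lambda-1)W^\sigma+W^{\sigma-1}.$$
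Since $\psi'(W)=(1-\sigma)W^{\sigma-2}(W-\tau)/\tau$, we have on $[1,2]$
$$\psi(W)-\psi(\tau)\ge\frac{1-\sigma}{16}(W-\tau)^2\ge\kappa(W-\tau)^2.\tag{6}$$

Let $\beta_i=\tau^{\sigma-1}\sum_na_{in}$, so that $\beta_i\ge\Delta/2$. For each $y$, choose the revenues
$$r_i^y=1-\frac{\delta c_i^y}{\beta_i}\quad(i\in[m]),\qquad r_0^y=\lambda+N\psi(\tau)+\delta(k-1).$$
They are positive because $4\delta<\Delta$. Direct substitution gives
$$\lambda D-V=\sum_{n\in[N]}\psi(W_n)+\delta\sum_{i\in[m]}c_i^yx_i\frac{\sum_na_{in}W_n^{\sigma-1}}{\beta_i}-\big(N\psi(\tau)+\delta(k-1)\big)x_0 .$$

There are three cases.

- If $x_0=0$, this expression is positive.
- If $x_0=1$ and the other products form some $x^u$, it equals $\delta Q(u,y)$.
- Otherwise, (4) and (6) show that it is at least $k\delta-(k-1)\delta>0$.

Thus $\max F\le\lambda$, and every $\epsilon$-accurate sales formulation satisfies $r^y\cdot p(z)\le(1+\epsilon)\lambda$.

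At the assortment consisting of $x^u$ and product $0$, the slack of this inequality is
$$\frac{\delta\,Q(u,y)}{D^*}+\epsilon\lambda,\qquad D^*=1+N\tau^\sigma .$$
We have $D^*\le3N$ and $\lambda\le1/\sigma$. Lemmas 2 and 3 therefore give (5) whenever $\epsilon\le\sigma\delta/(6Nk)$.

*Choice of parameters.* We have $\delta=\Omega(B^{-2\ell^2-4\ell})$. Both conditions on $\epsilon$ thus hold if $\epsilon\le c_0B^{-2\ell(\ell+2)}$, for a constant $c_0>0$ depending on $N$, $\ell$ and $\sigma$. Take the largest such integer $B$. Then $m=O(\epsilon^{-1/(\ell+2)})$, while the right side of (5) is at least
$$\epsilon^{-\frac N2\cdot\frac{\ell-2}{\ell+2}+o(1)}.$$
For $\ell\ge5$ this dominates $m+1$. Choosing $\ell$ large in terms of $N$ and $\eta$, and then $\epsilon$ small, completes the proof. $\square$

### 4.3. Optimal Exponents

The *accuracy exponent* of a class of instances is the infimum of the numbers $a$ for which the class has linear formulations of size $\mathrm{poly}(m)\,\epsilon^{-a}$.

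**Corollary 1.** *For fixed $N$, the accuracy exponents are as follows.*

| Formulation | Instances | Exponent |
|---|---|---|
| Sharp | $N$ nests, equal revenues | exactly $N/2$ |
| Sharp | $N$ nests, revenues in $[0,1]$ | between $N/2$ and $N$ |
| Sales | $N\ge2$ disjoint nests | exactly $1/2$ |
| Sales | $N$ nests and one singleton nest | at least $N/2$ |

*Proof.* Theorems 1 and 2 give the upper bounds. If size $O(m^C\epsilon^{-a})$ suffices, Theorem 3 gives $a+C\eta\ge N/2-\eta$ for every $\eta>0$. For the third row, use Theorem 3(b) with $N=1$, where the two nests are disjoint, and pad with empty nests. $\square$

On the instances of Theorem 3, the MILP of Le and Mai has $O(m\epsilon^{-1/2})$ rows. For $N\ge2$, its linear relaxation cannot be made $\epsilon$-accurate for all revenues without adding nearly $\epsilon^{-N/2}$ inequalities, whatever continuous variables are added with them. Similarly, an $\epsilon$-accurate formulation of size $\mathrm{poly}(m,\log(1/\epsilon))$ needs at least $(N/2-o(1))\log_2(1/\epsilon)$ binary variables.

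The bound does not restrict formulations that keep all $m$ assortment variables binary, since $2^m$ already exceeds it. It also does not restrict cuts generated for a single objective.

## 5. Mixtures of CNL Models

Suppose there are $T$ customer classes, each following a CNL model with $N$ nests. Now $F$ is a convex combination of the class revenues, and Definition 1 applies unchanged. The case $N=1$ is the mixed multinomial logit model.

**Corollary 2.** *For fixed $T$ and $N$ and equal revenues in $[0,1]$, there are $\epsilon$-sharp linear formulations of size $m^{O(TN)}\epsilon^{-TN/2}$. For $N=1$, the accuracy exponent is exactly $T/2$.*

*Proof.* Repeat the proof of Theorem 1 with one form for each class–nest pair. The derivative bounds are preserved by convex combinations.

For the lower bound, apply Lemma 4 with $T$ in place of $N$, and treat its nests as equally likely classes. With unit revenues,
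$$g(W)=1-\frac1T\sum_{n\in[T]}\frac1{W_n}.$$
This function is increasing and satisfies $-\nabla^2g\succeq I/(4T)$ on $[1,2]^T$. The proof of Theorem 3(a) uses no other property of $g$, so it applies with $\kappa=1/(8T)$. $\square$

## 6. Conclusion

In the worst case, an accurate linear description of the CNL model needs essentially as many inequalities as there are cells in the grid of Le and Mai. This exponent is attained for sharp formulations with equal revenues and for sales formulations with disjoint nests. Our results are asymptotic, and we have not tested the formulations numerically. The main open case is that of overlapping nests with unequal revenues. There, the exponent of sharp formulations lies between $N/2$ and $N$, and for sales formulations we have proved only the lower bound.

## Appendix A. Missing Proofs

### A.1. Proof of Lemma 2

Fixing the binary variables splits $Z$ into at most $2^t$ nonempty polyhedra $Z_\beta$. Each image $\pi(Z_\beta)$ is the sum of a polytope $K_\beta\subseteq\pi(Z_\beta)$ and a cone. For strictly positive $r$, the supremum over $Z$ is finite, so it is attained on $\bigcup_\beta K_\beta$.

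It follows that
$$p^u\in\operatorname{conv}\Big(\bigcup_\beta K_\beta\Big)-\mathbb R_+^K .$$
Otherwise some $r\ge0$ would strictly separate $p^u$ from this set, and so would a strictly positive perturbation of $r$. We can therefore write
$$p^u=\sum_\beta\theta^u_\beta\,\pi(z^u_\beta)-d^u,$$
with convex weights $\theta^u_\beta$, points $z_\beta^u\in Z_\beta$ and a vector $d^u\ge0$.

Let $S_1,\dots,S_s$ be the slacks of the inequalities of $Z$, and let $S_0=1$. By the affine form of Farkas' lemma, there are multipliers $\nu^y_{\beta l}\ge0$ such that $\gamma_y-r^y\cdot\pi=\sum_{l=0}^s\nu^y_{\beta l}S_l$ on $Z_\beta$. Hence
$$\gamma_y-r^y\cdot p^u=\sum_\beta\sum_{l=0}^s\nu^y_{\beta l}\;\theta^u_\beta S_l(z_\beta^u)+r^y\cdot d^u .$$
This is a nonnegative factorization with at most $2^t(s+1)+K$ terms. $\square$

### A.2. Proof of Lemma 3

Take a shortest nonnegative factorization
$$Q(u,y)+\xi=\sum_{l=1}^LA_l(u)B_l(y).$$
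Then $L\le q^k$. Scale the factors so that $\max_uA_l(u)=1$. Since $Q+\xi\le k^2$, we have $B_l\le k^2$.

Let all the values of $y$ be independent fair bits, and write $y(u)=(y_j(u_j))_{j\in[k]}$. With $e_j$ denoting the $j$th unit vector, define
$$\Psi_u=\mathbb I[y(u)=0]-\sum_j\mathbb I[y(u)=e_j],\qquad\chi_{u,j}=\mathbb I[y(u)=0]-\mathbb I[y(u)=e_j].$$
Then $\Psi_u\le\chi_{u,j}\le1$, and
$$\mathbb E[(Q(u,\cdot)+\xi)\Psi_u]=2^{-k}(1+\xi-k\xi)\ge2^{-k-1}.\tag{7}$$

Set $\theta=2^{-k-3}/k^2$. Say that $l$ *covers* $u$ if $\mathbb E[B_l\Psi_u]>\theta(\mathbb EB_l+1/L)$. Every $u$ is covered by some $l$. Otherwise the left side of (7) would be at most $\theta(k^2+1)\le2^{-k-2}$.

Fix an index $l$ that covers some tuple. Then $\mathbb EB_l>\theta/L$, so the density $\rho=B_l/\mathbb EB_l$ is at most $k^2L/\theta$.

Fix $j$, and suppose that $l$ covers tuples $u^1,\dots,u^h$ whose $j$th coordinates are distinct. Let $S=\sum_{a\in[h]}\chi_{u^a,j}$, so that $\mathbb E[\rho S]\ge h\theta$. Observe that
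$$\chi_{u,j}=(1-2y_j(u_j))\prod_{j'\ne j}(1-y_{j'}(u_{j'})).$$
Given the functions $y_{j'}$ with $j'\ne j$, the variable $S$ is thus a sum of at most $h$ independent fair signs. Hence $\mathbb Ee^{\theta S}\le e^{h\theta^2/2}$. Jensen's inequality under the density $\rho$ gives
$$h\theta^2\le\ln\mathbb E[\rho e^{\theta S}]\le\ln(k^2L/\theta)+h\theta^2/2 .$$
Therefore $h\le2\theta^{-2}\ln(k^2q^k/\theta)=O_k(\ln q)$.

This holds for every coordinate $j$, so $l$ covers $O_k((\ln q)^k)$ tuples. All $q^k$ tuples are covered, and the bound on $L$ follows. $\square$

### A.3. Proof of Lemma 4

The vectors in $\{0,\dots,B-1\}^\ell$ have at most $\ell B^2$ distinct squared norms. Let $\mathcal A$ be a largest set of such vectors with a common norm. Its size lies in the stated range.

Assign $\ell$ of the indices in $[k]$ to each nest. A *group* is a set $J\subseteq[k]$ of size one or two. It *meets* the nests to which its indices are assigned. Create one product $(J,\alpha)$ for each group $J$ and each $\alpha\in\mathcal A^J$. Then $m\le k^2B^{2\ell}$. Let $x^u$ offer the product $(J,u|_J)$ from every group.

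*Weights.* Let $G_n\le k^2$ be the number of groups that meet nest $n$. Products of the other groups have $b_{in}=0$. The remaining weights and the target are written in mixed radix, with the following digits.

| Digits | Radix | Product $(J,\alpha)$ | Target $b_n^*$ |
|---|---|---|---|
| One leading digit | unbounded | $1$ | $G_n$ |
| One for each group $J'$ that meets $n$ | $k^2+1$ | $\mathbb I[J=J']$ | $1$ |
| $\ell$ for each index $j$ assigned to $n$ | $k^3B$ | $\phi_j(J,\alpha)$ | $(k-1)(B-1)\mathbf 1$ |

Here
$$\phi_j(J,\alpha)=\begin{cases}(k-1)\big((B-1)\mathbf 1-\alpha_j\big)&\text{if }J=\{j\},\\ \alpha_j&\text{if }j\in J\text{ and }|J|=2,\\ 0&\text{if }j\notin J.\end{cases}$$
Only $\ell^2$ digits have a radix that depends on $B$, so $b_n^*=O(B^{\ell^2})$. Property (i) is immediate. Every $x^u$ meets all the targets digit by digit. Each product occurs in some $x^u$, so $b_{in}\le b_n^*$.

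*Solutions.* Suppose that $x$ meets all the targets. The leading digit shows that at most $G_n\le k^2$ offered products have positive weight in nest $n$. No carries can then occur, so each equation holds digit by digit. The group digits force exactly one offered product $(J,\alpha^J)$ in each group.

Put $u_j=\alpha^{\{j\}}_j$. The digits of index $j$ give
$$u_j=\frac1{k-1}\sum_{J\ni j,\ |J|=2}\alpha_j^J .$$
All these vectors lie on one sphere, so strict convexity forces them to coincide. Hence $x=x^u$, which proves (ii).

*Costs.* Give product $(\{j\},\alpha)$ the cost $1-y_j(\alpha_j)$, and give product $(\{j,j'\},\alpha)$ the cost $2y_j(\alpha_j)y_{j'}(\alpha_{j'})$. With $z=\sum_jy_j(u_j)$,
$$c^y\cdot x^u=(k-z)+z(z-1)=(z-1)^2+k-1,$$
which proves (iii). $\square$

## References

- Abboud A, Bringmann K, Hermelin D, Shabtay D (2019) SETH-based lower bounds for subset sum and bicriteria path. *SODA*.
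- Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*.
- Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.*
- Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*
- Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *J. ACM*.
- Davis JM, Gallego G, Topaloglu H (2014) Assortment optimization under variants of the nested logit model. *Oper. Res.*
- Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.*
- Feldman JB, Topaloglu H (2017) Revenue management under the Markov chain choice model. *Oper. Res.*
- Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Oper. Res.*
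- He T, Liu S, Tawarmalani M (2023) Convexification techniques for fractional programs. arXiv:2310.08424.
- Lasry JM, Lions PL (1986) A remark on regularization in Hilbert spaces. *Israel J. Math.*
- Le C, Mai T (2023) Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790. Journal version: *Prod. Oper. Manag.* (2024).
- Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *STOC*; arXiv:1411.6317.
- Magnanti TL, Stratila D (2012) Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.
- Manne AS (1960) Linear programming and sequential decisions. *Management Sci.*
- Pham HG, Mai T (2026) Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.
- Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.*
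- Veldt N, Benson AR, Kleinberg J (2021) Approximate decomposable submodular function minimization for cardinality-based components. arXiv:2110.14859.
- Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*
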